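# How Wrong Can the Signed Derivative Be?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Policy gradient with the signed derivative (PGSD) replaces every Jacobian of a future state with respect to a past control by one matrix of signs. We ask how large the relative error $\epsilon$ of this replacement can be before learning stops converging. We consider deterministic linear time-varying systems, open-loop policies, small step sizes, and quadratic tracking costs that give all inputs the same effective weight, which is automatic for one input. Arguments based on descent of the cost cannot go beyond $\epsilon=1/H$, where $H$ is the horizon. We show that the true worst-case margin is $(\pi+o(1))/\log H$ for one input and $(2+o(1))/\log H$ for two or more. If the cost weights grow over time by a factor of at most $\Gamma$, the same law holds with $\min\{H,\sqrt\Gamma\}$ in place of $H$. For constant or discounted weights, an error of 4% is tolerated at every horizon.**

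## I. Introduction

In this paper we study the convergence of the signed derivative method of Kolter and Ng [8]. The method estimates a policy gradient as if each control moved each later state by the same amount, in a direction supplied by the user. For a car, it assumes that a touch of left steering shifts all later positions equally far to the left. Suppose that the real shifts are within a few percent of this guess, but vary in an unknown way with the time of steering and the time of observation. Does learning still converge on a long drive?

The usual way to answer is to show that the approximate gradient points downhill. This needs very high accuracy. A rapidly alternating control nearly cancels in the signed model, while the errors it excites can add up. As a result, an error just above $1/H$ in each Jacobian can make the update point uphill.

We show that, for open-loop policies on linear systems, convergence survives long after descent has failed. With one input and arbitrary cost weights, the first horizon at which an error $\epsilon$ can cause instability is $\exp((\pi+o(1))/\epsilon)$. For small $\epsilon$, instability also requires some late error to be weighted far more heavily than some early one. The proof rests on a geometric observation: an oscillating mode of the learning process traces a polygon that must wind back close to its starting point, and this takes exponentially many steps.

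Section II defines the problem and derives the polygon. Section III states the results, which are proved in full in the appendix. Section IV gives examples showing the limits of descent arguments and the role of our assumptions. Section V discusses related work, and Section VI concludes.

## II. The Margin of the Signed Derivative

### A. Preliminaries and Notation

We consider a deterministic linear time-varying system with a fixed initial state, states $s_1,\dots,s_H\in\mathbb R^n$ and controls $u_1,\dots,u_H\in\mathbb R^m$. Here $u_t$ is the control applied just before $s_t$. Any fixed feedback loop is regarded as part of the system. The cost is

$$\sum_{t=1}^H (s_t-s_t^\star)^TQ_t(s_t-s_t^\star)+r|u_t|^2,$$

where each $Q_t$ is diagonal and positive semidefinite, and $r\ge0$. Vector norms are Euclidean, matrix norms are spectral, and logarithms are natural.

The signed derivative $S\in\{0,\pm1\}^{n\times m}$ has one nonzero entry per row. We use the error model of [8, Theorem 1]: for some positive diagonal $D$,

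$$\frac{\partial s_t}{\partial u_j}=D(S+E_{tj}),\qquad \|E_{tj}\|\le\epsilon\qquad(j\le t). \tag{1}$$

The policy is open-loop, so its parameters are the controls themselves. In the language of [8], the features are the indicators of the time steps. With step size $\alpha$, PGSD is

$$u_t\leftarrow u_t-\alpha\Big(\sum_{t'\ge t}S^TQ_{t'}(s_{t'}-s^\star_{t'})+ru_t\Big). \tag{2}$$

We call the system, the cost and $S$ together a *task*. Its *effective weights* are the diagonal matrices $W_t=S^TQ_tDS$, which we assume are positive definite. We describe them by two numbers:

- The *imbalance* $\kappa$ is the largest condition number of any $W_t$. It equals 1 when $m=1$.
- The weights have *growth at most* $\Gamma\in[1,\infty]$ if $\|W_t\|\le\Gamma\|W_j\|$ whenever $j\le t$. Constant and discounted weights have $\Gamma=1$.

We also write

$$\nu=\frac{1+\kappa}{2\sqrt\kappa},\qquad \beta_H=1+\frac13+\dots+\frac1{2H-1}.$$

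Convexity of $1/x$ gives $\beta_b-\beta_a\le\frac12\log(b/a)$ for $1\le a\le b$. In particular $\beta_H\le1+\frac12\log H$, and also $\beta_H=\frac12\log H+O(1)$.

### B. The Margin

Each row of $W_t^{-1}S^TQ_tD$ has absolute sum 1, and different rows have disjoint supports. This matrix therefore has norm at most 1, so $F_{tj}=W_t^{-1}S^TQ_tDE_{tj}$ satisfies $\|F_{tj}\|\le\epsilon$. The linear part of (2) is $I-\alpha(M+rI)$, where

$$(Mx)_t=\sum_{t'\ge t}W_{t'}\sum_{j\le t'}(I+F_{t'j})x_j. \tag{3}$$

We call the task *stable* if every eigenvalue of $M$ has positive real part. In that case, for any $r\ge0$ and all sufficiently small $\alpha$, PGSD converges geometrically from every starting point to its unique fixed point. If $r=0$ and the desired trajectory is attainable, the fixed point has zero cost. For $r=0$, stability is also necessary for convergence to a unique fixed point.

The *margin* $\epsilon_m(H,\Gamma)$ is the supremum of those $\epsilon$ for which every task satisfying (1), with $m$ inputs, horizon $H$, imbalance 1 and growth at most $\Gamma$, is stable. The state dimension is unrestricted.

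### C. Formal Derivation of the Polygon

Given $x_1,\dots,x_H\in\mathbb C^m$, put $x_{H+1}=0$ and

$$v_t=\sum_{j\le t}x_j,\qquad e_t=\sum_{j\le t}F_{tj}x_j .$$

Subtracting consecutive rows of (3) shows that $Mx=i\omega x$, with $\omega>0$, is equivalent to

$$x_{t+1}-x_t=iK_t(v_t+e_t),\qquad K_t=W_t/\omega\qquad(1\le t\le H). \tag{4}$$

We view $v_0=0,v_1,v_2,\dots$ as the vertices of a polygon traced by a particle with velocity $x_t$. At each vertex the particle receives a kick. The condition $x_{H+1}=0$ says that it must end at rest.

*Lemma 1:* If $\epsilon<1$ and a task is not stable, then (4) has a solution with $x_1\ne0$, for the same weights, some $\omega>0$, and some real matrices $F_{tj}$ of norm at most $\epsilon$.

*Proof:* Multiply all the $F_{tj}$ by $\tau\in[0,1]$. At $\tau=0$, the matrix $M$ is symmetric positive definite. For every $\tau$ it is a product of invertible block triangular matrices. By continuity, for some $\tau$ it has a nonzero imaginary eigenvalue, and hence a conjugate pair $\pm i\omega$. Finally, $x_1=0$ in (4) would force $x=0$. ■

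Conversely, any real matrices $F_{tj}$ of norm at most $\epsilon$, and any weights $W_t=k_tI$ with $k_t>0$, come from a task with error at most $\epsilon+\eta$, where $\eta>0$ is arbitrary. Let the state at time $t$ consist of the blocks

$$\sum_{j\le t}(I+F_{tj})u_j,\qquad \sum_{j\le t}u_j,\qquad \sum_{j\le t}u_j+\eta u_{j'}\mathbf 1\{j'\le t\}\quad(1\le j'\le H).$$

Past controls are linear functions of this state, so it obeys linear Markov dynamics. Take $D=I$, let $S$ be a stack of identity matrices, and put weight $k_t$ on the first block only. We may therefore specify examples by $F$ and $W$ alone.

## III. Theoretical Results

We first give the intuition. Let $\ell_t$ be the length of the polygon up to $v_t$, so that $|e_t|\le\epsilon\ell_t$. While $|v_t|$ is much larger than $\epsilon\ell_t$, each kick is nearly perpendicular to $v_t$ and increases the particle's angular momentum. The particle can therefore stop only after it has come close to the origin, relative to the distance it has traveled.

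Without errors, Pythagoras' theorem and the Cauchy–Schwarz inequality give

$$|v_t|^2=\sum_{j\le t}(2(t-j)+1)|x_j|^2\ \ge\ \ell_t^2/\beta_t .$$

The main step is to show that all the errors together reduce $|v_t|^2$ by at most about $\epsilon\ell_t^2$, however strong the kicks are. This places the threshold near $1/\beta_H$. With one input the $F_{tj}$ are real scalars. They can then use only the projections of the sides onto one direction, which for a spiral average $2/\pi$ of their length.

*Theorem 1:* A task of Section II-A, with imbalance $\kappa$ and growth at most $\Gamma$, is stable if

$$\nu\epsilon\le\max\left\{\frac1{5\beta_H},\ \frac1{25+2\log(\kappa\Gamma)}\right\}.$$

In particular, if $\kappa=1$ and the weights are nonincreasing, then $\epsilon\le1/25$ suffices at every horizon.

*Theorem 2:* Let $\Lambda=\min\{H,\sqrt\Gamma\}$, let $c_1=\pi$, and let $c_m=2$ for $m\ge2$. As $\Lambda\to\infty$, the margin defined in Section II-B satisfies

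$$\epsilon_m(H,\Gamma)=\frac{c_m}{\log\Lambda}\Big(1+O\big((\log\Lambda)^{-1/3}\big)\Big),$$

with an absolute implied constant. Moreover, for every $H$ and every $m\ge2$,

$$\frac1{5\beta_H}\le\epsilon_m(H,\infty)\le\frac1{\beta_H}.$$

The upper bounds come from tasks on which PGSD with $r=0$ diverges, for every constant step size $\alpha>0$ and almost every starting point.

*Proof:* (outline) Appendix A proves the inequality described above and deduces Theorem 1. Appendix B refines it to obtain the lower bounds in Theorem 2. Appendix C builds a polygon for which the estimates are asymptotically tight, brings the particle to rest, and reads off an unstable task. ■

The stability statements also apply locally to a continuously differentiable nonlinear system. If (1) holds at a fixed point of (2), the derivative of the update there is again $I-\alpha(M+rI)$. Under the same bounds on $\epsilon$, that fixed point is locally attracting for small $\alpha$.

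## IV. Examples

In this section $r=0$, $\epsilon<1$, and $L$ is the $H\times H$ lower triangular matrix of ones.

### A. Descent Fails Above $1/H$

Take one input, unit weights, and the time-invariant Jacobians $G_{tj}=1-\epsilon(-1)^{t-j}$ for $j\le t$. At tracking error $\zeta$, the true gradient is proportional to $G^T\zeta$, while PGSD uses $L^T\zeta$. Since $G$ is invertible, every $\zeta$ occurs. Choose $\zeta_t=2(-1)^t$ for $t<H$ and $\zeta_H=(-1)^H$. Then $(L^T\zeta)_t=(-1)^t$, and

$$(G^T\zeta)^T(L^T\zeta)=H-\epsilon H^2 .$$

For $\epsilon>1/H$, the update from this point increases the cost for every step size. Yet Theorem 1 shows that, for $\epsilon<1/25$ and small steps, the cost tends to zero at every horizon.

### B. Shared Parameters

On the same system, let the desired trajectory be the one produced by zero control. Restrict the policy to $u_t=\theta\phi_t$, with the single feature $\phi_t=(-1)^t$. PGSD becomes $\theta\leftarrow(1-\alpha\mu)\theta$, where

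$$\mu=(L\phi)^TG\phi=\sum_{t\text{ odd}}(1-\epsilon t)=\lceil H/2\rceil\big(1-\epsilon\lceil H/2\rceil\big).$$

This diverges for $\epsilon>2/H$, although $\theta=0$ tracks perfectly. Our theorems therefore cannot extend to arbitrary features. Removing parameters can turn a convergent learning process into a divergent one.

### C. Unbalanced Inputs

Take $m=2$ and $W_t=\mathrm{diag}(1,\kappa)$. Let $F_{tj}$ have zero diagonal, upper right entry $X_{tj}=\epsilon(-1)^j$ and lower left entry $Z_{tj}=\epsilon(-1)^t$. Regard $X$ and $Z$ as lower triangular matrices, and group coordinates by input.

As $\kappa\to\infty$, the matrix $M^{-1}$ tends to a block triangular matrix whose first diagonal block is the inverse of $L^T(L-XL^{-1}Z)$. Since $(XL^{-1}Z)_{tj}=\epsilon^2(2(t-j)+1)$ for $j\le t$,

$$\operatorname{tr}L^T(L-XL^{-1}Z)=\sum_{t=1}^H(t-\epsilon^2t^2).$$

This is negative when $\epsilon^2>3/(2H+1)$, and the task is then unstable for large $\kappa$. Some dependence on $\kappa$ is thus necessary in Theorem 1, even for constant weights.

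## V. Related Work

The algorithm and the error model (1) are due to Kolter and Ng [8], following work on policy search with inaccurate models [1]. Their theorem gives an $O(\epsilon)$-stationary point of a rescaled cost under further technical assumptions. It covers more general policies than ours, but does not identify the error at which convergence is lost.

With open-loop policies, PGSD is gradient-based iterative learning control with an integrator as its model. Owens, Hätönen and Daley [10] give necessary and sufficient matrix conditions for robust *monotone* convergence of such methods; see also Harte [5]. Section IV-A shows that no condition implying monotone decrease of the cost can cover the class (1) beyond $\epsilon=1/H$. Learning rules of the type introduced by Arimoto et al. [2] have triangular iteration matrices in discrete time, so their stability is read from the diagonal. The matrix (3) is full, and our margin is a property of the PGSD rule.

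More recently, Eberhard, Vernade and Muehlebach [4] proved convergence to stationarity for open-loop learning with inexact Jacobians. Their assumption requires the error in the state Jacobian $j$ steps ahead to carry a factor $3^{-j}$. Ma, Zeilinger and Muehlebach [9] obtain rates under a bound on a modeling-error modulus. Both papers treat nonlinear systems and give rates, which we do not. Vemula et al. [11] bound the suboptimality of the controller to which iterative learning control converges. We know of no earlier sharp or horizon-free margin for the class (1).

Several of our tools are classical. Lemma 1 is the boundary-crossing argument of robust control. Pairing a complex second-order equation with its conjugate solution is the Green's transform of Hille [6], and the reading of such an equation as planar motion is discussed by Barrett [3]. We use the Kantorovich inequality [7], and the factor $2/\pi$ is the one in Cauchy's projection formula. What we add is the treatment of the error term with memory, together with the matching construction.

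## VI. Conclusion

For open-loop policies on linear systems with balanced inputs, we determined the asymptotic margin of the signed derivative, including its constant. The margin decays only logarithmically with the horizon, and it stays bounded below when the weights do not grow. These results concern eventual convergence. They do not bound the number of rollouts or the size of transients, and we have not determined the best constant in place of $1/25$.

## Appendix

Write $\langle a,b\rangle=a^*b$. For a polygon with $x_1\ne0$, define

$$h_t=|x_t|,\qquad \rho_t=|v_t|,\qquad \ell_t=\sum_{j\le t}h_j,\qquad y_t=\ell_t/\rho_t\in[1,\infty],$$

$$I_t=\sum_{j\le t}h_j^2,\qquad J_t=\sum_{j\le t}(2(t-j)+1)h_j^2 .$$

Define real numbers $P_t,A_t,p_t,q_t$ by

$$P_t+iA_t=\langle v_t,x_{t+1}\rangle,\qquad p_t+iq_t=\langle v_t,x_{t+1}-x_t\rangle .$$

Here $A_t$ is the angular momentum. Expanding $v_t=v_{t-1}+x_t$ gives

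$$P_t=I_t+\sum_{j\le t}p_j,\qquad A_t=\sum_{j\le t}q_j, \tag{5}$$

$$\rho_{t+1}^2-\rho_t^2=2P_t+h_{t+1}^2,\qquad J_{t+1}-J_t=2I_t+h_{t+1}^2. \tag{6}$$

Let $l$ denote arclength along the polygon and $\rho$ the distance to the origin. At each point $v$ of the side from $v_t$ to $v_{t+1}$, we have $\operatorname{Im}\langle v,x_{t+1}\rangle=A_t$. On that side, therefore,

$$A_t\le\rho h_{t+1},\qquad P_t\le h_{t+1}\,\rho\frac{d\rho}{dl}\le P_t+h_{t+1}^2. \tag{7}$$

### A. Proof of Theorem 1

Suppose the task is not stable, and take the solution of (4) given by Lemma 1. Fix $Y\ge2$ such that $\xi:=\nu\epsilon Y\le\frac12$, and put $\bar\epsilon=\nu\epsilon/\sqrt{1-\xi^2}$.

*Lemma 2:* If $y_t\le Y$, then

$$q_t\ge(1-\xi)\langle v_t,K_tv_t\rangle\ge\frac{\|K_t\|\rho_t^2}{2\kappa}>0,\qquad |p_t|\le\bar\epsilon\,y_tq_t .$$

*Proof:* We drop the index $t$. If $a\le b$ are the extreme eigenvalues of $K$, then $(K-aI)(bI-K)\succeq0$. This gives

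$$2\sqrt{ab}\,|v||Kv|\le|Kv|^2+ab|v|^2\le(a+b)\langle v,Kv\rangle,$$

and hence the Kantorovich inequality $|v||Kv|\le\nu\langle v,Kv\rangle$. Since $|e|\le\epsilon y|v|$, equation (4) yields

$$p+iq=i\langle v,Kv\rangle(1+\chi),\qquad |\chi|\le\nu\epsilon y\le\xi .$$

Both claims follow, the second from $|\operatorname{Im}\chi|/(1+\operatorname{Re}\chi)\le|\chi|/\sqrt{1-|\chi|^2}$. ■

Since $x_{H+1}=0$, we have $A_H=0$. By (5) and Lemma 2, there is a first index $T\le H$ with $y_T>Y$. For $1\le t<T$, both $q_t$ and $A_t$ are positive.

*Lemma 3:* Suppose that $b,c\ge0$ and $-p_t\le(by_t+c)q_t$ for $1\le t<T$. Then

$$\rho_T^2+b\ell_T^2+2c\sum_{t<T}\rho_th_{t+1}\ \ge\ (1-bY)J_T .$$

*Proof:* Let $1\le j<t<T$. We have

$$y_j-y_{j+1}\le\ell_j\Big(\frac1{\rho_j}-\frac1{\rho_{j+1}}\Big)\le\frac{Yh_{j+1}}{\rho_{j+1}},$$

and $0<A_j\le\rho_{j+1}h_{j+1}$ by (7). Summation by parts gives

$$\sum_{j\le t}y_jq_j=y_tA_t+\sum_{j<t}(y_j-y_{j+1})A_j\le\ell_th_{t+1}+YI_t .$$

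By (5) and (7), it follows that

$$P_t\ge(1-bY)I_t-b\ell_th_{t+1}-c\rho_th_{t+1}.$$

This also holds for $t=0$. Since $\ell_{t+1}^2-\ell_t^2\ge2\ell_th_{t+1}$, equation (6) gives

$$(\rho_{t+1}^2-\rho_t^2)+b(\ell_{t+1}^2-\ell_t^2)+2c\rho_th_{t+1}\ge(1-bY)(J_{t+1}-J_t).$$

Sum over $0\le t<T$. ■

*Lemma 4:* With $B=10Y^3\sqrt{\kappa\Gamma}$,

$$\frac{J_T}{\ell_T^2}\ge\max\left\{\frac1{\beta_H},\ \frac{(1-2/Y)^2}{1+\frac12\log B}\right\}.$$

*Proof:* The first bound is the Cauchy–Schwarz inequality. For the second, scale so that $\ell_T=1$. We may assume that $\Gamma<\infty$ and $J_T\le1$.

Let $t_1$ be the first index with $\ell_{t_1}\ge1/Y$, and put $n_1=T-t_1+1$. The sides before $t_1$ have total length less than $1/Y$. If $n_1\le B$, then Cauchy–Schwarz on the remaining sides gives $(1-1/Y)^2\le J_T\beta_{n_1}$, which suffices.

Otherwise $n_1>B\ge80$, and $w=\lfloor n_1/4\rfloor\ge n_1/5$. The $w$ indices $j\in[t_1+w,t_1+2w)$ each have coefficient at least $4w$ in $J_T$. One of them, say $\sigma$, therefore has $h_\sigma\le1/(2w)$. By (7), $A_{\sigma-1}\le1/(2w)$.

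By (5), some $j\in[t_1,t_1+w)$ then has $q_j\le1/(2w^2)$. For this index $\rho_j\ge\ell_j/Y\ge Y^{-2}$, so Lemma 2 gives $\|K_j\|\le\kappa Y^4/w^2$. Consequently

$$\|K_t\|\le\bar K:=\kappa\Gamma Y^4/w^2\qquad(t\ge\sigma).$$

For $\sigma\le t<T$ we have $|v_t+e_t|\le\frac32$, so (4) gives $h_{t+1}^2-h_t^2\le\frac32\bar K(h_t+h_{t+1})$. Summing gives $h_t^2\le h_\sigma^2+3\bar K\le4\bar K$. Thus $h_t\le B/(Yn_1)$ for $\sigma\le t\le T$.

Put $n_0=\lfloor n_1/B\rfloor\ge n_1/(2B)$. The last $n_0$ sides up to $T$ have indices above $\sigma$, so their total length is at most $1/Y$. Applying Cauchy–Schwarz to the sides $t_1,\dots,T-n_0$ gives

$$(1-2/Y)^2\le J_T(\beta_{n_1}-\beta_{n_0})\le\tfrac12J_T\log(2B),$$

which proves the claim. ■

Now apply Lemma 3 with $b=\bar\epsilon$ and $c=0$. Since $\rho_T<\ell_T/Y$,

$$Y^{-2}+\bar\epsilon>(1-\bar\epsilon Y)\,J_T/\ell_T^2. \tag{8}$$

Suppose first that $\nu\epsilon\le1/(5\beta_H)$, and take $Y=2\sqrt{\beta_H}$. Then $\xi\le\frac25$, $\bar\epsilon<1/(4\beta_H)$ and $\bar\epsilon Y<\frac12$. The left side of (8) is less than $1/(2\beta_H)$ and the right side is greater, a contradiction.

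Suppose instead that $\nu\epsilon\le1/g$, where $g=25+2\log(\kappa\Gamma)$, and take $Y=1.6\sqrt g\ge8$. Then $\xi\le0.32$, $\bar\epsilon\le1.06/g$ and $\bar\epsilon Y\le0.34$. Also,

$$1+\tfrac12\log B=1+\tfrac12\log5120+\tfrac34\log\tfrac g{25}+\tfrac{g-25}8\le5.3+0.155(g-25)\le\tfrac g4 .$$

The left side of (8) is at most $1.46/g$. The right side is at least $0.66\cdot\frac9{16}\cdot\frac4g=1.485/g$, again a contradiction. This proves Theorem 1. ■

### B. The Lower Bounds in Theorem 2

We need one fact about spirals in the plane.

*Lemma 5:* Let $m=1$, and suppose that $A_j>0$ for $1\le j<t$. Let $V_t$ be the total variation of $\rho$ along the polygon up to $v_t$. Then, for every complex $z$ with $|z|=1$,

$$\Big|\sum_{j\le t}|\operatorname{Re}(\bar zx_j)|-\frac2\pi\ell_t\Big|\le4V_t .$$

*Proof:* Rotate so that $z=1$. The first side is radial, and the later sides avoid the origin and move counterclockwise. We can therefore write $v=\rho e^{i\vartheta}$ with $\vartheta$ nondecreasing, and $dv=e^{i\vartheta}(d\rho+i\rho\,d\vartheta)$.

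The sum in the statement is $\int|\operatorname{Re}dv|$, which is within $V_t$ of $\int\rho|\sin\vartheta|\,d\vartheta$. Likewise $\ell_t$ is within $V_t$ of $\int\rho\,d\vartheta$. Finally, $|\sin\vartheta|-2/\pi$ has a periodic primitive of absolute value at most 1. Integration by parts gives

$$\Big|\int\rho\,(|\sin\vartheta|-2/\pi)\,d\vartheta\Big|\le\rho_t+V_t\le2V_t .$$

Adding the three errors proves the lemma. ■

Take an unstable task with $\kappa=1$ and small $\epsilon$. In Appendix A choose $Y=\epsilon^{-2/3}$, so that $\xi=\epsilon^{1/3}$, $Y^{-1}=\xi^2$ and $Y^{-2}=\epsilon\xi$. Lemma 4 gives

$$\frac{J_T}{\ell_T^2}\ge\frac{1-O(\xi)}{1+\frac12\log(10\Lambda/\epsilon^2)}. \tag{9}$$

For any $m$, inequality (8) bounds the left side of (9) by $\epsilon(1+O(\xi))$. Since $\epsilon\log(1/\epsilon)=O(\xi)$, we obtain $\epsilon\log\Lambda\ge2-O(\xi)$.

Now let $m=1$. For $t<T$, Lemma 2 gives $|p_t|\le2\xi q_t$, so $P_t\ge-2\xi A_t$ by (5). By (7), $d\rho/dl\ge-2\xi$ along the polygon up to $v_T$. Hence, for $t\le T$,

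$$V_t\le\rho_t+4\xi\ell_t,\qquad \rho_t\le\rho_T+2\xi\ell_T\le3\xi\ell_T .$$

The $F_{tj}$ are real scalars, so for $t<T$ Lemmas 5 and 2 give

$$-p_t=K_t\operatorname{Im}(\bar v_te_t)\le K_t\rho_t\,\epsilon\Big(\frac2\pi\ell_t+4V_t\Big)\le\frac{\epsilon}{1-\xi}\Big(\big(\tfrac2\pi+16\xi\big)y_t+4\Big)q_t .$$

Lemma 3 therefore applies with $b=\frac2\pi\epsilon(1+O(\xi))$ and $c=8\epsilon$. The term containing $c$ is at most $48\epsilon\xi\ell_T^2$, and $\rho_T^2\le\epsilon\xi\ell_T^2$. Thus $J_T/\ell_T^2\le\frac2\pi\epsilon(1+O(\xi))$, and (9) gives $\epsilon\log\Lambda\ge\pi-O(\xi)$.

In both cases, $\epsilon\le c_m/\log\Lambda$ implies $\xi=O((\log\Lambda)^{-1/3})$. This proves the asymptotic lower bound. The bound $1/(5\beta_H)$ is part of Theorem 1. ■

### C. The Upper Bounds in Theorem 2

We construct a solution of (4) with $\omega=1$ and $W_t=k_tI$. Then $i$ is an eigenvalue of $M$. Since $|1-i\alpha|>1$ for every $\alpha>0$, the divergence claim follows.

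**Step 1: a spiral in $\mathbb C$.** Fix integers $0\le t_0<N\le H$ and a number $\delta\in(0,1]$. Write $\beta=\beta_N$, and prescribe the side lengths

$$h_t=\frac1{2(N-t)+1}\qquad(1\le t\le N).$$

Let $\tilde\ell_t,\tilde I_t,\tilde J_t$ be the sums $\ell_t,I_t,J_t$ restricted to indices $j>t_0$. Put

$$d=\beta/\tilde\ell_N^{\,2},\qquad a_t=d\,\tilde\ell_t .$$

Start with $x_1=h_1$, and stop at the first time $T$ at which $\rho_T\le(1+\delta)a_T$.

If we have not stopped at time $t<N$, we make the following step. For $0\le\gamma\le\arcsin(a_t/\rho_t)$, define $e_t$ by

$$v_t+e_t=v_te^{i\gamma}\cos\gamma ,$$

so that $|e_t|=\rho_t\sin\gamma\le a_t$. Because $h_{t+1}>h_t$, there is a unique $k_t>0$, continuous in $\gamma$, for which $x_{t+1}=x_t+ik_t(v_t+e_t)$ has modulus $h_{t+1}$. This step has

$$q_t>0,\qquad p_t=-\rho_t\sin\gamma\,|x_{t+1}-x_t| .$$

At $\gamma=0$ we have $p_t=0$, and at the largest $\gamma$ we have $p_t\le-a_t(h_{t+1}-h_t)$. We choose $\gamma$ so that $p_t=-a_t(h_{t+1}-h_t)$.

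Summation by parts in (5), followed by (6), now gives

$$P_t=I_t+d\tilde I_t-a_th_{t+1},\qquad \rho_t^2=J_t+d\tilde J_t-d\tilde\ell_t^{\,2}. \tag{10}$$

The first identity holds at every step made, and the second at every vertex reached.

If time $N$ is reached, then $J_N=\beta$ and $\tilde J_N=\tilde\ell_N$, so $\rho_N^2=a_N$. Since $a_N=\beta/\tilde\ell_N\ge1$, we get $\rho_N\le a_N$. Thus $T\le N$. For $1\le t\le t_0$ we have $a_t=0$ and $\rho_t^2=J_t\ge h_t^2$, so $T>t_0$.

**Step 2: bringing the particle to rest.** Put

$$k_T=\frac{h_T}{\delta a_T},\qquad e_T=-v_T+\frac{ix_T}{k_T}.$$

Then (4) gives $x_{T+1}=0$. For $T<t\le H$, put $k_t=k_T$ and $e_t=-v_T$, so that the particle stays at rest. We have solved (4) with

$$e_t=0\quad(t\le t_0),\qquad |e_t|\le(1+2\delta)\,d\,\ell_{\min(t,T)}\quad(t\le H). \tag{11}$$

It remains to write $e_t=\sum_{j\le t}F_{tj}x_j$ with small real $F_{tj}$, and to bound the growth of the weights.

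**Step 3: two or more inputs.** By (11), $e_t=\sum_{j\le t}f_{tj}x_j$ for complex numbers $f_{tj}$ of modulus at most $(1+2\delta)d$. Multiply the whole polygon by the vector $(1,-i,0,\dots,0)^T$. On this vector, multiplication by $f$ agrees with the real matrix

$$\begin{bmatrix}\operatorname{Re}f&-\operatorname{Im}f\\ \operatorname{Im}f&\operatorname{Re}f\end{bmatrix},$$

padded with zeros, whose norm is $|f|$. So $\epsilon=(1+2\delta)d$ suffices when $m\ge2$. Taking $N=H$, $t_0=0$ and $\delta\to0$ proves $\epsilon_m(H,\infty)\le1/\beta_H$.

From now on, let $N$ be large, let $\delta=\beta^{-1/3}$, and let $t_0$ be the first index with $\ell_{t_0}\ge\delta\beta$. All sides have length at most 1, so

$$t_0<N,\qquad 1\le d\beta=1+O(\delta),\qquad d\le1,\qquad a_t\le2 .$$

For $m\ge2$, the error needed is therefore $(1+O(\delta))/\beta$.

**Step 4: one input.** We show that the radius varies slowly and then apply Lemma 5. For $t<N$,

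$$I_t\le\sum_{j\ge N-t}\frac1{4j(j+1)}=\frac1{4(N-t)}\le\frac{h_{t+1}}2 .$$

Hence $J_t=\ell_t-2(N-t)I_t\ge\ell_t-\frac12$ for all $t\le N$. By (10), $-2h_{t+1}\le P_t\le h_{t+1}$ for $t<T$. So (7) gives $|\rho\,d\rho/dl|\le2$ up to $v_T$.

At the vertices, (10) gives $\rho_t^2\ge\ell_t-d\ell_t^2-\frac12$. Moving along a side from its first vertex, we find that everywhere on the polygon

$$\rho^2\ge l-d\,l^2-6 .$$

Put $\psi(l)=\min\{l,\,1/d-l\}$. Where $\psi\ge24$, we have $\rho^2\ge\psi/2-6\ge\psi/4$, and so $|d\rho/dl|\le4/\sqrt\psi$. Elsewhere we use $|d\rho/dl|\le1$. Integrating gives

$$V_t\le16\sqrt{\ell_t}+48+\max\{0,\ \ell_t-1/d\}.$$

For $t_0<t\le T$ we have $\delta^{-2}\le\ell_t\le\beta$. Together with $d\beta=1+O(\delta)$, this gives $V_t=O(\delta)\ell_t$.

The convex set $\{\sum_{j\le t}F_{tj}x_j: F_{tj}\in[-\epsilon,\epsilon]\}$ has support function $\epsilon\sum_{j\le t}|\operatorname{Re}(\bar zx_j)|$ in the unit direction $z$. By Lemma 5, for $t>t_0$ it contains the disc of radius $\epsilon(2/\pi-O(\delta))\ell_{\min(t,T)}$ about the origin. Comparing with (11), all the $e_t$ are realized by real coefficients with

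$$\epsilon=\frac\pi{2\beta}\,(1+O(\delta)).$$

**Step 5: growth of the weights.** For $t<T$ we have $k_t=|x_{t+1}-x_t|/|v_t+e_t|$. The numerator is at least $h_{t+1}-h_t=2h_th_{t+1}\ge1/(2N^2)$ and at most $4h_t$. The denominator is at most $\rho_t\le\beta$. It is at least $h_t$ when $t\le t_0$, and at least $\rho_t-a_t\ge\delta a_t\ge\delta d\,h_t$ when $t>t_0$. Therefore

$$\frac1{2N^2\beta}\le k_t\le\frac4{\delta d}\le4\beta^2 .$$

The same bounds hold for $t\ge T$, because $h_1/2\le k_T\le1/(\delta d)$. The weights thus have growth at most $8N^2\beta^3$.

Finally, choose $N=\lfloor\Lambda/\log^2\Lambda\rfloor$. For large $\Lambda$ we have $N\le H$ and $8N^2\beta^3\le\Lambda^2\le\Gamma$, while $\beta=\frac12\log\Lambda+O(\log\log\Lambda)$. Steps 3 and 4, with the realization in Section II-C, give

$$\epsilon_m(H,\Gamma)\le\frac{c_m}{2\beta}\big(1+O(\beta^{-1/3})\big)=\frac{c_m}{\log\Lambda}\Big(1+O\big((\log\Lambda)^{-1/3}\big)\Big).$$

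This completes the proof of Theorem 2. ■
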